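# The critical period of stationary methods for the Drazin-inverse solution of singular linear systems

Claude

*Autonomous unpublished manuscript*

**Summary.** The semi-iterative methods of Sidi and Kanevsky for the Drazin-inverse solution use new coefficients at every step. We ask how much speed is lost if the coefficients must repeat after $s$ matrix-vector products. We treat all linear methods with this property, in exact arithmetic, for matrices of index at most $a$ whose nonzero eigenvalues lie in a given simply connected continuum excluding the origin. Let $\kappa$ be the optimal convergence factor of that set for nonsingular systems. For $a=1$ we find the best worst-case convergence factor exactly for every period, in terms of a polynomial of Zolotarev type. For general $a$ there is a critical period $s_*=(a+1)(1+\kappa)/(1-\kappa)$. If $a<s\ll s_*$, the best method is asymptotically $a+1$ times slower than an optimal semi-iterative method. If $s/s_*>1$ is fixed, the loss stays bounded as $a\to\infty$. We also obtain the exact asymptotics for long periods.

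*Mathematics Subject Classification:* 15A09, 30C80, 30E10, 41A50, 65F10

## 1 Introduction

Let

$$Ax=b \tag{1.1}$$

be a square system, consistent or not, whose matrix has index at most $a$, where $a\ge1$. We seek its Drazin-inverse solution $A^{\rm D}b$. The nonzero eigenvalues of $A$ are known to lie in a set $\Omega\subset\mathbb C\setminus\{0\}$. Throughout, $\Omega$ is compact and connected, has more than one point, and has connected complement. Let $\Psi$ map $|\xi|>1$ conformally onto that complement, with

$$\Psi(\infty)=\infty,\qquad \Psi(1/\kappa)=0,\qquad 0<\kappa<1. \tag{1.2}$$

For nonsingular systems, $\kappa$ is the best convergence factor per multiplication by $A$ that a semi-iterative method can guarantee; see Eiermann, Niethammer, and Varga [ENV].

The convergence theory for singular systems is due to Eiermann, Marek, and Niethammer [EMN]. Short recursions for real spectra were found by Hanke and Hochbruck [HH] for $a=1$ and by Climent, Neumann, and Sidi [CNS] for all $a$. Sidi and Kanevsky [SK] treated ellipses. Their 4-term recursions, among them the Drazin-Chebyshev acceleration (DCA), attain the factor $\kappa$ (their $\rho/\rho_0$) whatever the index.

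The coefficients of DCA tend to limits, as do those of the ordinary Chebyshev method. In the Chebyshev method they can be replaced by their limits with no loss in the convergence factor; see Golub and Varga [GV] and Niethammer and Varga [NV]. It is natural to ask whether DCA, or any other method for $A^{\rm D}b$, can likewise be run with constant or periodic coefficients, and how long the period must be.

Let $\theta_s$ be the best convergence factor per cycle among linear methods that repeat a fixed cycle containing $s$ multiplications by $A$. Put

$$\eta_s=\frac{\log\theta_s}{s\log\kappa},\qquad s_*=(a+1)\frac{1+\kappa}{1-\kappa},\qquad \sigma=\frac{s}{s_*}. \tag{1.3}$$

On an ellipse, $1/\eta_s$ is the factor by which the best such method is slower than DCA. We show that convergent methods exist exactly when $s\ge a+1$, and that $\theta_s$ then depends on $\Omega$ only through $\kappa$. For these $s$ our main results are the following.

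(i) For $a=1$ we determine $\theta_s$ exactly for every $s$. For instance, $\theta_3=\kappa^2(3+\kappa)/(1+3\kappa)$.

(ii) Below the critical period, that is, for $\sigma<1$,
$$\frac1{a+1}\le\eta_s\le\frac1{a+1}\,\frac{\operatorname{artanh}\sigma}{\sigma}.$$

(iii) We give an explicit expression for $\eta_s$ with error $O(a^{-1}\log a)$ as $a\to\infty$, uniformly in $s$ and $\Omega$. For each fixed $\sigma>1$ it is bounded away from zero, so the threshold $\sigma=1$ is sharp.

(iv) For fixed $a$ and $s(1-\kappa)\to\infty$, we have $\theta_s\sim [s(1-\kappa^2)]^a\kappa^{s-a}/a!$.

On an ellipse, $\theta_s$ is attained by a recursion that involves at most $2a+2$ earlier iterates. For $a\ge2$ and $s>a+1$ we have bounds and asymptotics but no exact formula. Methods that use inner products or $A^*$ are outside our class.

The closest work known to us concerns nonsingular problems. Wu, Chen, Jovanović, and Georgiou [WCJG] use analytic interpolation to show that, for positive definite systems, periodic coefficients are no better than constant ones. Van Scoy and Bianchin [VB] bound the loss of speed when a stationary method must track a moving solution. Their additional conditions concern the variable of the $z$-transform, whereas ours concern the spectral variable. We also borrow tools from the spectral Nevanlinna–Pick problem and from weighted polynomial approximation, and we credit them where they occur.

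The paper is organized as follows. In Sect. 2 we reduce the question to an extremal problem for polynomials in two variables. In Sect. 3 we construct methods of every period and prove (ii). In Sect. 4 we solve the case $a=1$. In Sect. 5 we prove (iii) and (iv), and in Sect. 6 we evaluate the results for two examples.

## 2 Stationary methods and their symbols

We write

$$n=a+1,\qquad \kappa=e^{-g},\qquad \tau=\frac{1-\kappa}{1+\kappa}=\tanh\frac g2,\qquad T=sg .$$

Thus $\sigma=s\tau/n\le T/(2n)$. We take the initial guess to be zero, since another guess only replaces $b$ by its residual.

A *stationary method of period $s$* stores an arbitrary but fixed number of vectors. They are initialized by applying polynomials in $A$ to $b$, and are then updated in cycles. Every cycle is the same sequence of linear combinations and of $s$ multiplications of a vector by $A$. After $m$ cycles, $x_m$ is read off as a fixed combination of the stored vectors, whose coefficients may be polynomials in $A$. Neither the initialization nor the read-out is counted as work. The scalars may depend on $\Omega$ and $a$, but not otherwise on $A$ or $b$. This class includes restarted DCA and all linear recursions of fixed length with eventually periodic coefficients.

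The input of each multiplication is a combination of the stored vectors and of the earlier products in the cycle. Hence

$$x_m=q_m(A)b,\qquad q_m=l^{\rm T}G^mv,\qquad G(\lambda)=G_0+\lambda G_1(I-\lambda G_3)^{-1}G_2, \tag{2.1}$$

where $l$ and $v$ are vectors of polynomials, the $G_i$ are constant matrices, and $G_3$ is strictly lower triangular of order $s$. The polynomial

$$\det(I-zG(\lambda))=\det\begin{pmatrix}I-zG_0&-zG_1\\-\lambda G_2&I-\lambda G_3\end{pmatrix} \tag{2.2}$$

has degree at most $s$ in $\lambda$.

The method is *convergent* if $x_m\to A^{\rm D}b$ for all $b$ and all $A$ of index at most $a$ with nonzero eigenvalues in $\Omega$. Its *factor* is the supremum of $\limsup_m\|x_m-A^{\rm D}b\|^{1/m}$ over these data. We define $\theta_s$ as the infimum of the factors of the convergent methods of period $s$.

Let $0<\theta<1$, and let $P(\xi,z)$ be a polynomial of degree at most $s$ in $\xi$. We call $(P,\theta)$ *admissible* if

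$$P(\xi,0)=1,\qquad P(\xi,z)\ne0\ \text{ for }|\xi|\le1,\ |z|<1,\qquad (1-\kappa\xi)^n\text{ divides }P(\xi,\theta). \tag{2.3}$$

For $s\ge n$, the pair $((1-\xi z)^n,\kappa)$ is admissible.

**Theorem 2.1** *There is no convergent method of period $s\le a$. For $s\ge a+1$, $\theta_s$ is the infimum of $\theta$ over all admissible pairs.*

*Proof.* Call a polynomial $D(\lambda,z)$ of degree at most $s$ in $\lambda$ a *$\theta$-symbol for $\Omega$* if $D(\lambda,0)=1$, if $\lambda^n$ divides $D(\lambda,1)$, and if $D\ne0$ for $\lambda\in\Omega$, $|z|<1/\theta$.

*From a method to a symbol.* Take a convergent method with factor at most $\theta\in(0,1]$. Put $Q=\sum_m q_m(\lambda)z^m$ and

$$F=\sum_{m\ge0}(1-\lambda q_m(\lambda))z^m=\frac1{1-z}-\lambda Q=\frac ND ,$$

with $N$ and $D$ coprime polynomials. Then $D$ divides $(1-z)\det(I-zG)$. So its degree in $\lambda$ is at most $s$, and we may assume that $D(\lambda,0)=1$.

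For $\lambda\in\Omega$ the series $F$ converges in $|z|<1/\theta$, so any zero of $D$ there is also a zero of $N$. By Hurwitz's theorem such a zero would persist for all nearby $\lambda\in\Omega$. This is impossible, since $N$ and $D$ have only finitely many common zeros.

Next let $A$ be the nilpotent Jordan block of order $a$, for which $A^{\rm D}=0$. It shows that for $i<a$ the coefficient of $\lambda^i$ in $q_m$ tends to zero. The coefficient $Q_i(z)$ of $\lambda^i$ in $Q$ therefore satisfies $(1-z)Q_i(z)\to0$ as $z\uparrow1$. Compare the coefficients of $\lambda^0,\dots,\lambda^a$ in

$$(1-z)N=D-\lambda(1-z)DQ$$

and let $z\uparrow1$. We find that $\lambda^n$ divides $D(\lambda,1)$, so $D$ is a $\theta$-symbol.

For $\lambda\in\Omega$ we also have $(1-z)F\to0$ as $z\uparrow1$. If $D(\lambda,1)$ vanished identically, then so would $N(\lambda,1)$, and $1-z$ would be a common factor. Thus $D(\lambda,1)\not\equiv0$, which forces $s\ge n$.

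*From a symbol to a method.* Let $D=\sum_{j=0}^kD_j(\lambda)z^j$ be a $\theta$-symbol with $\theta<1$, and put $H(\lambda)=D(\lambda,1)/\lambda$. Set $x_m=0$ for $m\le0$ and

$$x_m=H(A)b-\sum_{j=1}^kD_j(A)x_{m-j},\qquad m\ge1. \tag{2.4}$$

The vector $H(A)b$ is computed once, and by Horner's rule the whole sum costs $s$ multiplications. Since $\lambda^a$ divides $H$, we have $D(A,1)A^{\rm D}b=H(A)b$. The errors $x_m-A^{\rm D}b$ thus satisfy the homogeneous recursion. They lie in the range of $A^a$, on which the spectrum of $A$ is contained in $\Omega$. There all characteristic roots of the recursion have modulus at most $\theta$, so the factor is at most $\theta$.

*Change of the set.* Let $\Omega'$ be another set with the same $\kappa$, let $D$ be a $\theta$-symbol for $\Omega$, and let $\theta<\theta'<1$. Fix $\lambda_0\in\Omega$ and $\lambda_0'\in\Omega'$. Let $U$ and $U'$ be the images of the complements of $\Omega$ and $\Omega'$ in the sphere under $1/(\lambda-\lambda_0)$ and $1/(\lambda-\lambda_0')$, respectively. By (1.2) there is a conformal map $\chi:U\to U'$ with $\chi(0)=0$ and $\chi(-1/\lambda_0)=-1/\lambda_0'$. For $|z|<1/\theta$ factor $D$ and define $\tilde D$ by

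$$\frac{D(\lambda,z)}{D(\lambda_0,z)}=\prod_{i=1}^s\bigl(1-(\lambda-\lambda_0)u_i(z)\bigr),\qquad
\tilde D(\lambda,z)=\prod_{i=1}^s\bigl(1-(\lambda-\lambda_0')\chi(u_i(z))\bigr).$$

The $u_i(z)$ lie in $U$ and are the zeros of a monic polynomial with analytic coefficients. By the residue theorem the power sums of the $\chi(u_i(z))$ are analytic in $z$, and hence so is $\tilde D$. Thus $\tilde D$ has all the properties of a $\theta$-symbol for $\Omega'$, except that it need not be a polynomial in $z$. Write

$$\tilde D=1-z+z\tilde D(\lambda,1)+z(1-z)R(\lambda,z)$$

and replace $R$ by a Taylor polynomial in $z$. If its degree is high enough, the result has no zeros for $\lambda\in\Omega'$, $|z|\le1/\theta'$, and is a $\theta'$-symbol for $\Omega'$.

We may therefore take $\Omega$ to be the disc $\{1-\kappa\xi:|\xi|\le1\}$. For this disc, $P(\xi,z)=D(1-\kappa\xi,z/\theta)$ identifies $\theta$-symbols with admissible pairs. □

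**Theorem 2.2** *Let $s\ge a+1$. There is an admissible pair $(P,\theta_s)$ in which $P$ has degree at most $a+1$ in $z$. If $\Omega$ is an ellipse with its interior, possibly a disc or a segment, then $\theta_s$ is attained by a method (2.4) with $k\le 2a+2$.*

*Proof.* We use Theorem 2.1 of [GKVW], which extends work of Kummert. It states that a nonconstant polynomial $P$ of bidegree $(s',k)$ with $P(0,0)=1$ and no zeros in the open unit bidisc has the form $\det(I-K\operatorname{diag}(\xi I_{s'},zI_k))$ with $\|K\|_2\le1$.

Apply this to an admissible pair $(P,\theta)$. In terms of the blocks of $K$,

$$P=\det(I-zK_{22})\det(I-\xi K(z)),\qquad K(z)=K_{11}+zK_{12}(I-zK_{22})^{-1}K_{21}.$$

By (2.3), $K(\theta)$ has an $n$-dimensional invariant subspace $X$ on which its only eigenvalue is $\kappa$. Let $V=(I-\theta K_{22})^{-1}K_{21}X$, so that $\dim V\le n$. Let $\hat K$ be the orthogonal compression of $K$ to $\mathbb C^{s'}\oplus V$, and define $\hat P$ and $\hat K(z)$ from $\hat K$ by the same formulas.

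For $x\in X$, the solution $y$ of $y=K_{21}x+\theta K_{22}y$ lies in $V$. It therefore solves the compressed equation too, and $\hat K(\theta)x=K(\theta)x$. Hence $(1-\kappa\xi)^n$ divides $\hat P(\xi,\theta)$. Also $\hat P(\xi,0)=\det(I-\xi K_{11})=1$. As $\hat K$ is a contraction, $\hat P$ has no zeros in the open bidisc, and by Hurwitz's theorem none with $|\xi|=1$, $|z|<1$. So $(\hat P,\theta)$ is admissible, with degree at most $n$ in $z$.

Contractions of bounded order form a compact set. Along a minimizing sequence we may therefore assume that the $\hat P$ converge. The limit satisfies (2.3) with $\theta=\theta_s$, again by Hurwitz's theorem. The first and last conditions in (2.3) exclude $\theta_s=0$.

For an ellipse, $\Psi(\xi)=c+\alpha(\xi+\beta/\xi)$ with $|\beta|\le1$. Given an admissible pair, define

$$D(\lambda,z)=P(\xi_1,\theta z)P(\xi_2,\theta z),\qquad \xi_1+\xi_2=\frac{\lambda-c}{\alpha},\quad \xi_1\xi_2=\beta . \tag{2.5}$$

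By symmetry, $D$ is a polynomial of degree at most $s$ in $\lambda$. If $\lambda\in\Omega$, then $|\xi_1|,|\xi_2|\le1$. Moreover, $\Psi(1/\kappa)=0$ gives $(1-\kappa\xi_1)(1-\kappa\xi_2)=-\kappa\lambda/\alpha$. Thus $D$ is a $\theta$-symbol, and its degree in $z$ is at most twice that of $P$. □

## 3 Construction of methods and the case of short periods

The construction below is a multiplicative analogue of the construction of tight frames from interlacing spectra in [CFMPS].

**Theorem 3.1** *For every $s\ge a+1$ we have $\theta_s\le\kappa^{s/(a+1)}$.*

*Proof.* Suppose that a real symmetric matrix $\Gamma$ has eigenvalues $\mu_i$ and that $\nu_1\ge\mu_1\ge\nu_2\ge\dots\ge\nu_n\ge\mu_n$. Then $\Gamma+yy^{\rm T}$ has eigenvalues $\nu_i$ for some real $y$; see [HJ, Sect. 4.3]. Put

$$t_{ij}=\min\{s/n,\ \max\{0,\ j-(i-1)s/n\}\},\qquad 1\le i\le n,\quad 0\le j\le s.$$

Then $\sum_it_{ij}=j$, and $t_{ij}\ge t_{i,j-1}\ge t_{i+1,j}$ because $s\ge n$. So there are matrices $\Gamma_j=\Gamma_{j-1}+y_jy_j^{\rm T}$ with eigenvalues $\kappa^{-2t_{ij}}$. They satisfy $\Gamma_0=I$, $\Gamma_s=\kappa^{-2s/n}I$, and $\det\Gamma_j=\kappa^{-2j}$.

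Starting from $W_0=I$, we construct $W_j$ with $W_j^{\rm T}W_j=\Gamma_j$. Let $w_j=W_{j-1}^{-\rm T}y_j$. Comparison of determinants gives $1+\|w_j\|^2=\kappa^{-2}$. Put

$$E_j(\xi)=I+(\xi-1)\frac{w_jw_j^{\rm T}}{\|w_j\|^2},\qquad W_j=E_j(1/\kappa)W_{j-1}.$$

Since $E_j(1/\kappa)^2=I+w_jw_j^{\rm T}$, we do have $W_j^{\rm T}W_j=\Gamma_j$. In particular, $Y=\kappa^{s/n}W_s$ is orthogonal. Define

$$P(\xi,z)=\det\bigl(I-zY^{\rm T}E_s(\xi)\cdots E_1(\xi)\bigr). \tag{3.1}$$

If each $E_j$ is given its own variable, that variable enters through a term of rank one, so the determinant is affine in it. Hence $P$ has degree at most $s$ in $\xi$. For $|\xi|\le1$ the $E_j(\xi)$ are contractions, so $P\ne0$ when $|z|<1$. At $(\xi,z)=(1/\kappa,\kappa^{s/n})$ every entry of the $n\times n$ matrix in (3.1) vanishes. Thus $(P,\kappa^{s/n})$ is admissible. □

The lower bounds come from applying Schwarz's lemma to symmetric functions of the zeros of $P$. This device is used in the spectral Nevanlinna–Pick problem; see Ransford and White [RW] and Costara [C].

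**Theorem 3.2** *Let $s\ge a+1$. Then*

$$\frac{1-\theta_s}{1+\theta_s}\le\sigma\qquad\text{and}\qquad\theta_s\ge\kappa^{s-a}. \tag{3.2}$$

*Consequently $\theta_{a+1}=\kappa$, $\eta_s\le1-a/s$, and*

$$\frac1{a+1}\le\eta_s\le\frac1{a+1}\,\frac{\operatorname{artanh}\sigma}{\sigma}\qquad\text{if }\sigma<1. \tag{3.3}$$

*Proof.* Let $(P,\theta)$ be admissible. For $|z|<1$ write $P(\xi,z)=P(0,z)\prod_{i=1}^s(1-w_i\xi)$, where $|w_i|=|w_i(z)|<1$. For $|\xi|\le1$ the function

$$\varphi(\xi,z)=1-\frac2s\,\frac{\xi P_\xi}{P}=\frac1s\sum_{i=1}^s\frac{1+w_i\xi}{1-w_i\xi}$$

is analytic in $z$, has positive real part, and equals $1$ at $z=0$. Schwarz's lemma gives $|\varphi-1|\le\theta|\varphi+1|$ at $z=\theta$. Hence

$$|\varphi(\xi,\theta)|\le\frac{1+\theta}{1-\theta},\qquad \left|\frac{\xi P_\xi(\xi,\theta)}{P(\xi,\theta)}\right|\le\frac{s\theta}{1-\theta},\qquad|\xi|\le1. \tag{3.4}$$

At least $n$ of the $w_i(\theta)$ equal $\kappa$, so $\operatorname{Re}\varphi(1,\theta)\ge n/(s\tau)=1/\sigma$. This proves the first inequality in (3.2).

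For the second, let $v_1(z),\dots,v_{s-a}(z)$ be the zeros of the $a$th derivative of $\prod_i(w-w_i(z))$ with respect to $w$. They lie in the open unit disc by the Gauss–Lucas theorem. The function $\prod_i(\kappa-v_i)/(1-\kappa v_i)$ is analytic in $|z|<1$ and bounded by $1$. It equals $\kappa^{s-a}$ at $0$ and vanishes at $\theta$. The Schwarz–Pick lemma gives $\kappa^{s-a}\le\theta$.

The consequences follow from Theorem 3.1, from $\log(1/\theta_s)\le2\operatorname{artanh}\sigma$, and from $T\ge2n\sigma$. □

In particular, $\eta_s\to1/(a+1)$ as $\kappa\to1$ for every fixed period $s\ge a+1$.

### 3.1 The general algorithm

For an ellipse we obtain the following procedure.

**Algorithm 3.1.**

Step 1. Choose an admissible pair $(P,\theta)$: either (3.1) with $\theta=\kappa^{s/(a+1)}$ or, if $a=1$ and $s\ge3$, the optimal pair (4.2) below.

Step 2. Form $D$ by (2.5), and compute $H(A)b$ with $H(\lambda)=D(\lambda,1)/\lambda$.

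Step 3. Compute the $x_m$ from (2.4) by Horner's rule.

Both choices of $P$ are real. If the ellipse is symmetric about the real axis, then $c,\alpha,\beta$ are real too, so a real system requires only real arithmetic.

## 4 The optimal method for index one

Let $a=1$. We know that $\theta_2=\kappa$, so let $s\ge3$. Zolotarev's problem already arises for index one in [HH], in connection with residual polynomials on an interval. Here a polynomial of Zolotarev type enters as a coefficient of a recursion, and it determines $\theta_s$ for every $\Omega$.

For $\zeta>1$, let $S_\zeta$ be the monic polynomial of degree $s-2$ that minimizes $\max_{[-1,1]}(\zeta^2-y^2)|S(y)|$. Let $Z=Z_\zeta$ be the positive multiple of $(\zeta^2-y^2)S_\zeta(y)$ with $\max_{[-1,1]}|Z|=1$. For even $s$ this is a Zolotarev polynomial of degree $s/2$ in $2y^2-1$.

By uniqueness of the minimizer, $Z$ has the parity of $s$, depends continuously on $\zeta$, and tends to the Chebyshev polynomial of degree $s-2$ as $\zeta\to\infty$. By the alternation theorem it takes the values $\pm1$ alternately at $s-1$ points of $[-1,1]$, the last value being $+1$. So $Z$ has $s$ simple real zeros, and exactly one critical point between any two consecutive ones. We call the interval between its two largest zeros the *last arch*. It contains the last alternation point and ends at $\zeta$.

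**Theorem 4.1** *Let $a=1$, $s\ge3$, and $y_0=\cosh(g/2)$. There exist $\zeta>y_0$ and $\omega>0$ such that $Z=Z_\zeta$ satisfies*

$$Z(y_0)=\cosh\omega,\qquad \sqrt{y_0^2-1}\;Z'(y_0)=-s\sinh\omega . \tag{4.1}$$

*For any such $\zeta$ and $\omega$, the pair*

$$P(\xi,z)=1-2z\,\xi^{s/2}Z\Bigl(\frac{\xi^{1/2}+\xi^{-1/2}}2\Bigr)+z^2\xi^s,\qquad\theta=\kappa^{s/2}e^{-\omega} \tag{4.2}$$

*is admissible, and $\theta_s=\kappa^{s/2}e^{-\omega}$.*

*Proof. Existence.* We have $Z_\zeta(y_0)=0$ for $\zeta=y_0$, and $Z_\zeta(y_0)>1$ for large $\zeta$. Let $\zeta_1>y_0$ be the largest $\zeta$ with $Z_\zeta(y_0)=1$. For $\zeta=\zeta_1$, the value $1$ is taken on the last arch both at $y_0$ and at a point to its left, so $Z'(y_0)<0$. On $[\zeta_1,\infty)$ the continuous function

$$\zeta\mapsto\sqrt{y_0^2-1}\,Z_\zeta'(y_0)+s\sqrt{Z_\zeta(y_0)^2-1}$$

is therefore negative at $\zeta_1$ and positive for large $\zeta$. Any of its zeros gives (4.1).

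*Admissibility.* By parity, $P$ is a polynomial of degree $s$ in $\xi$. Put $\xi=e^x$, $y=\cosh(x/2)$, $C(x)=Z(y)$, and $\ell=\omega+sg/2$, so that $\theta=e^{-\ell}$. Then (4.1) says that

$$C(x)=\cosh(\ell-sx/2)+O((x-g)^2). \tag{4.3}$$

Since $P(\xi,\theta)=2\theta\xi^{s/2}[\cosh(\ell-sx/2)-C(x)]$, this polynomial is divisible by $(1-\kappa\xi)^2$. For $|\xi|=1$ we have $C\in[-1,1]$, so both zeros of $P(\xi,\cdot)$ have modulus one. By the argument principle, the number of zeros of $P(\cdot,z)$ in $|\xi|\le1$ is the same for all $|z|<1$. It is zero at $z=0$. Thus $(P,\theta)$ is admissible.

*A comparison polynomial.* The point $y_0$ lies on the last arch and $Z(y_0)>1$. The last alternation point is therefore not the critical point of that arch, and so it must be $1$. There are also points $y_1\in(y_0,\zeta)$ and $y_2>\zeta$ with $Z(y_1)=1$ and $Z(y_2)=-1$. The $s-3$ inner alternation points are double zeros of $Z^2-1$. Counting zeros, we obtain

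$$Z^2-1=(y^2-1)(y_1^2-y^2)(y_2^2-y^2)R(y)^2 . \tag{4.4}$$

Here $R$ is real, has positive leading coefficient, has degree and parity $s-3$, and vanishes exactly at the inner alternation points.

The function $\sqrt{(y_1^2-v)(y_2^2-v)}$ is concave for $v<y_1^2$. Let $L(v)$ be its tangent line at $v=y_0^2$, which lies above it. Define

$$E(x)=\sinh(x/2)\,R(y)L(y^2),\qquad h(\xi)=\xi^{s/2}\bigl(C(x)+E(x)\bigr).$$

By parity, $h$ is a real polynomial of degree at most $s$, and $h(1/\xi)=\xi^{-s/2}(C-E)$. By (4.4), $E$ agrees with $\sqrt{C^2-1}$ to first order at $x=g$. By (4.3), it therefore agrees with $\sinh(\ell-sx/2)$ to first order there. Hence

$$h(\xi)=\theta^{-1}+O((1-\kappa\xi)^2),\qquad h(1/\xi)=\theta+O((1-\kappa\xi)^2). \tag{4.5}$$

Now let $x=i\phi$ with $0\le\phi\le2\pi$, so that $y$ runs from $1$ to $-1$. Then

$$C+E=Z(y)+i\sqrt{1-y^2}\,R(y)L(y^2).$$

By (4.4) and the tangent inequality, $|C+E|\ge1$. This curve starts at $1$ and enters the upper half-plane. It meets the real axis only at the $s-1$ alternation points, alternately at $1$ and $-1$, and changes half-plane at each inner one. Its argument thus increases by $(s-2)\pi$. We conclude that on the unit circle $|h|\ge1$ and $h$ has winding number $s-1$.

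*Optimality.* Suppose that $\theta_s<\theta$. Take the pair $(\hat P,\theta_s)$ provided by Theorem 2.2, and write

$$\hat P(\xi,z\theta_s/\theta)=1-t(\xi)z+d(\xi)z^2,\qquad \deg t,\ \deg d\le s.$$

For $|\xi|=1$ we have $t=\mu_1+\mu_2$ and $d=\mu_1\mu_2$ with $|\mu_1|,|\mu_2|<1$. Following Agler and Young [AY], write $t=\gamma+\bar\gamma d$, where

$$\gamma=\frac{t-\bar td}{1-|d|^2}=\frac{\mu_1(1-|\mu_2|^2)+\mu_2(1-|\mu_1|^2)}{1-|\mu_1\mu_2|^2},\qquad|\gamma|\le\frac{|\mu_1|+|\mu_2|}{1+|\mu_1\mu_2|}<1 .$$

Consider the Laurent polynomial

$$F(\xi)=h(\xi)+h(1/\xi)d(\xi)-t(\xi).$$

On the unit circle, $F=(h-\gamma)+\overline{(h-\gamma)}\,d$. Since $|\gamma|<1\le|h|$ and $|d|<1$, it does not vanish there and has the same winding number $s-1$ as $h$. As $F=O(\xi^s)$ at infinity, it has at most one zero in $|\xi|>1$, counted with multiplicity. But (4.5) gives

$$F(\xi)=\theta^{-1}\hat P(\xi,\theta_s)+O((1-\kappa\xi)^2),$$

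so $F$ has a double zero at $1/\kappa$. This contradiction completes the proof. □

For $s=3$ one checks directly that (4.1) holds with

$$Z(y)=\frac{y(3y_0^2+3-2y^2)}{3y_0^2+1}.$$

Here $(Z(y_0)-1)/(Z(y_0)+1)=(y_0-1)^3/(y_0+1)^3$, that is, $\tanh(\omega/2)=\tanh^3(g/4)$. Therefore

$$\theta_3=\kappa^2\,\frac{3+\kappa}{1+3\kappa}. \tag{4.6}$$

For $s=4$, (4.1) holds with

$$Z=t-k(t^2-1),\qquad t=2y^2-1,\qquad k=\tfrac12\Bigl(\sqrt{\cosh^2g+3}-\cosh g\Bigr). \tag{4.7}$$

## 5 Convergence analysis for long periods

We return to arbitrary $a\ge1$ and $s\ge a+1$. Put

$$B(\xi)=\frac{1-\kappa\xi}{\xi-\kappa},\qquad J=s\int_1^{1/\kappa}\xi^{s-1}B(\xi)^a\,d\xi,\qquad M=\max_{1\le\xi\le1/\kappa}\xi^sB(\xi)^a .$$

Then $1\le M\le e^T$ and $J\le TM$. For $0\le x<g$,

$$B(e^x)=\frac{\sinh\frac{g-x}2}{\sinh\frac{g+x}2},\qquad-\frac d{dx}\log B(e^x)=\frac{\sinh g}{\cosh g-\cosh x}\ge\frac1\tau . \tag{5.1}$$

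So $M=1$ if $s\tau\le a$. Otherwise $M>1$, and the maximum is attained at $\xi=e^x$ with $\cosh x=\cosh g-(a/s)\sinh g$.

We denote by $\|u\|$ the maximum of $|u|$ on the unit disc.

**Lemma 5.1** (a) *With $\epsilon=\theta_s/(1-\theta_s)$, we have $\epsilon\,e^{\epsilon T}J\ge1$.*

(b) *If $u$ is a polynomial of degree at most $s$ with $u(1/\kappa)\ne0$, and $(1-\kappa\xi)^a$ divides $u'$, then $\theta_s\le\|u\|/|u(1/\kappa)|$.*

*Proof.* (a) Let $(P,\theta_s)$ be admissible. Put $p=P(\cdot,\theta_s)$ and $p^*(\xi)=\xi^s\overline{p(1/\bar\xi)}$. The polynomial $p^*$ has degree exactly $s$ and no zeros in $|\xi|\ge1$, while $p'$ vanishes to order at least $a$ at $1/\kappa$. So $\xi p'/(p^*B^a)$ is analytic for $1\le|\xi|\le\infty$. By (3.4) it is bounded by $s\epsilon$ on the unit circle, and hence outside it.

Integration of (3.4) also gives $|p(1/\xi)|\le\xi^{s\epsilon}|p(1)|$ for $\xi\ge1$. Therefore

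$$|p'(\xi)|\le s\epsilon\,e^{\epsilon T}\xi^{s-1}B(\xi)^a|p(1)|,\qquad1\le\xi\le1/\kappa .$$

Integrate this, using $p(1/\kappa)=0\ne p(1)$.

(b) Normalize $u$ so that $\|u\|=1$ and $u(1/\kappa)=1/\theta>0$. If $\theta<1$, then $(1-zu(\xi),\theta)$ is admissible. Otherwise there is nothing to prove. □

**Theorem 5.2** *For all $a\ge1$, $s\ge a+1$, and $0<\kappa<1$,*

$$\frac1{(1+eT)M}\le\theta_s\le\frac{1000\,(1+T)^6}{M}. \tag{5.2}$$

*Proof.* If $\epsilon T\le1$, Lemma 5.1(a) gives $1/\epsilon\le eTM$. If $\epsilon T>1$, the same inequality is trivial. Since $1/\theta_s=1+1/\epsilon$, the lower bound follows.

For the upper bound we first prove that

$$\theta_s\le18e^2s^3/M. \tag{5.3}$$

If $(s-1)\tau\le a$, then $M\le1/\kappa$ by (5.1), and $\theta_s\le\kappa$ suffices. The case $M\le e^2$ is also trivial. In the remaining case, the measure

$$d\mu=\Bigl(s-1-a\,\frac{1-\kappa^2}{|e^{i\phi}-\kappa|^2}\Bigr)\frac{d\phi}{2\pi},\qquad0\le\phi\le2\pi,$$

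has positive density and mass $s-n$. (Positivity of such a combination of harmonic measures is the criterion for weighted approximation of Pritsker and Varga [PV].)

Choose $\phi_j$ with $\mu[0,\phi_j]=j-\frac12$ for $1\le j\le s-n$, and put

$$S(\xi)=\prod_j(\xi-e^{i\phi_j}),\qquad u(\xi)=\int_1^\xi(1-\kappa t)^aS(t)\,dt .$$

Then $u$ has degree $s$, and by symmetry $S>0$ on $[1,\infty)$. For $|\xi|>1$,

$$\int\log|\xi-e^{i\phi}|\,d\mu=(s-1)\log|\xi|-a\log|\xi-\kappa| .$$

The integrand has total variation $2\log\frac{|\xi|+1}{|\xi|-1}$. The distribution functions of $\mu$ and of the points $\phi_j$ differ by at most $\frac12$ and agree at the ends. Integration by parts therefore gives

$$\frac{|\xi|-1}{|\xi|+1}\,|\xi^{s-1}B^a|\le|u'(\xi)|\le\frac{|\xi|+1}{|\xi|-1}\,|\xi^{s-1}B^a| .$$

On $|\xi|=1+1/s$ we have $|B|\le1$, so $|u'|\le3es$ there. Hence $\|u\|\le6es$.

Let $M$ be attained at $e^{x_*}$. Since $M>e^2$, we have $x_*>2/s$. As $u'\ge0$ and $B$ decreases on $[1,1/\kappa]$,

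$$u(1/\kappa)\ge\int_{x_*-1/s}^{x_*}\tanh(x/2)\,e^{sx}B(e^x)^a\,dx\ge\frac{M}{3es^2}.$$

Lemma 5.1(b) now yields (5.3).

It remains to replace $s$ by a power of $T$. We may again assume that $M>e^2$, so that $T>2$ and $a<s\tau\le T/2$. If $g\ge1/T$, then $s\le T^2$ and (5.3) suffices. Otherwise put

$$j=\lceil1/(gT)\rceil,\qquad g'=jg\in[1/T,2/T],\qquad s'=\lfloor s/j\rfloor .$$

Then $a<T^2/2-1\le s'\le T^2$ and $s'g'\ge T-g'$. If $(P,\theta)$ is admissible for the parameters $s'$ and $\kappa^j$, then $(P(\xi^j,z),\theta)$ is admissible for $s$ and $\kappa$. By (5.3), $\theta_s\le18e^2T^6/M'$, where $M'$ is formed with $s'$ and $g'$.

The function $\sinh t/t$ is increasing and lies between $1$ and $e^{t^2/6}$. So for every $g>0$ and $0\le y\le1$,

$$e^{-g^2/6}\,\frac{1-y}{1+y}\le\frac{\sinh\frac{g(1-y)}2}{\sinh\frac{g(1+y)}2}\le\frac{1-y}{1+y}.$$

Using this for both $g$ and $g'$, we get $M'\ge Me^{-g'-ag'^2/6}\ge M/e^2$. Since $18e^4<1000$, the proof is complete. □

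**Corollary 5.3** *There is an absolute constant $C_0$ such that, for all $a\ge1$, all $s\ge a+1$, and all $\Omega$,*

$$\Bigl|\eta_s-\frac{\log M}{T}\Bigr|\le C_0\,\frac{\log(a+2)}{a+1}. \tag{5.4}$$

*If $\sigma>1$, then*

$$\frac{\log M}T\ge\Phi(\sigma):=\sqrt{1-1/\sigma}-\frac1\sigma\operatorname{artanh}\sqrt{1-1/\sigma}>0 . \tag{5.5}$$

*Proof.* By (5.2), the left side of (5.4) is at most an absolute constant times $\log(2+T)/T$. This settles the case $T\ge n$. If $T<n$, then $\sigma<\frac12$ and $s\tau<n/2\le a$. So $M=1$, and $\eta_s\le1.1/n$ by (3.3).

For $0\le x\le g$ we have $(\cosh x-1)/(\cosh g-1)\le x^2/g^2$. Integrating (5.1), we obtain $\log B(e^{gy})\ge-(g/\tau)\operatorname{artanh}y$ for $0\le y<1$. Hence $T^{-1}\log M\ge y-\sigma^{-1}\operatorname{artanh}y$. The right side increases from $0$ to $\Phi(\sigma)$ on $0\le y\le\sqrt{1-1/\sigma}$. □

Together with (3.3), this shows that the transition at $s=s_*$ is sharp. Let $a\to\infty$ with $\sigma$ fixed. If $\sigma<1$, the loss $1/\eta_s$ grows in proportion to $a$. If $\sigma>1$, it stays bounded, uniformly in $\Omega$.

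For a fixed index we can find the exact constant.

**Theorem 5.4** *Fix $a\ge1$, and let $s$ and $\kappa$ vary so that $s(1-\kappa)\to\infty$. Then*

$$\theta_s\sim\frac{[s(1-\kappa^2)]^a}{a!}\,\kappa^{s-a}. \tag{5.6}$$

*Proof.* Note that $s\to\infty$ and $T\to\infty$, and assume that $s\ge2a$. The substitution $\xi=\kappa^{-1}e^{-y/s}$ gives

$$J=\frac{\kappa^{a-s}}{[s(1-\kappa^2)]^a}\int_0^Te^{-y}\left[s(e^{y/s}-1)\,\frac{1-\kappa^2}{1-\kappa^2e^{y/s}}\right]^ady .$$

The bracket tends to $y$ and is at most $2ye^{y/s}$. By dominated convergence the integral tends to $a!$. So $1/J$ is asymptotic to the right side of (5.6), which is at most $(2T)^ae^{-T/2}$. In particular, $T/J\to0$.

Let $k=\lfloor s/(2a)\rfloor$, so that $\kappa^k\to0$. The function $B_k(\xi)=B(\xi)(1-(\kappa/\xi)^k)$ is a polynomial of degree $k$ in $1/\xi$. Write $B_k^a=\sum_{j\le s/2}c_j\xi^{-j}$, and put

$$u(\xi)=\sum_j\frac s{s-j}\,c_j\xi^{s-j},\qquad\text{so that}\qquad u'=s\xi^{s-1}B_k^a .$$

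Each of the two factors of $B_k$, expanded as $\sum f_j\xi^{-j}$, satisfies $\sum|f_j|\le3$ and $\sum j|f_j|\le2/(1-\kappa)$. Hence $\sum j|c_j|=O(1/(1-\kappa))$, with a constant depending only on $a$. It follows that

$$\|u\|\le(1+\kappa^k)^a+\frac2s\sum_jj|c_j|=1+o(1),\qquad u(1/\kappa)\ge(1-\kappa^k)^aJ-\|u\| .$$

Lemma 5.1(b) gives $\theta_s\le(1+o(1))/J$. In particular $\epsilon T\to0$, and Lemma 5.1(a) then gives $\theta_s\ge(1-o(1))/J$. □

By Theorem 5.2 of [SK], the residual polynomials of DCA are $O(m^a\kappa^m)$ on the ellipse after $m$ products. DCA thus pays the algebraic factor once. By (5.6), a stationary method of long period must pay it in every cycle, however many vectors it carries from one cycle to the next.

## 6 Numerical example

The numbers below are values of our formulas and do not come from floating-point runs.

First let $\Omega=[1,9]$ and $a=1$, so that $\kappa=\frac12$ and $s_*=6$. Table 1 compares the factor of Theorem 3.1 with the optimal one, obtained from Theorem 3.2, (4.6), and (4.7).

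**Table 1.**

| $s$ | $\kappa^{s/2}$ | $\theta_s$ | $\eta_s$ |
|---|---|---|---|
| 2 | 0.5000 | 0.5000 | 0.500 |
| 3 | 0.3536 | 0.3500 | 0.505 |
| 4 | 0.2500 | 0.2401 | 0.515 |

Next let $\Omega=[1,10^4]$ with $a$ arbitrary, so that $s_*=100(a+1)$. By (3.3), every method of period at most $50(a+1)$ is, in the worst case, more than $0.9(a+1)$ times slower than DCA. By Corollary 5.3, the periods $200(a+1)$ and $1000(a+1)$ give $\eta_s>0.26$ and $\eta_s>0.76$, respectively, for all sufficiently large $a$.
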